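# Optimal $k$-bit Delay Decodable Codes Need at Most $2^{2^{k/2+o(k)}}$ Code Tables for Almost Every Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashimoto and Iwata proved that $2^{2^k}$ code tables suffice to attain the minimum average codeword length of $k$-bit delay decodable codes. We prove that $2^{2^{k/2+o(k)}}$ code tables suffice as $k\to\infty$, for Lebesgue-almost every fixed i.i.d. source on a finite alphabet. The codes are exactly optimal. We also prove that the minimum redundancy for the same sources is $2^{-2k+o(k)}$.

## 1 Introduction

An encoder that switches between several code tables can outperform a Huffman code if the decoder may read a few bits ahead. The AIFV codes of Yamamoto, Tsuchihashi, and Honda [1] are the basic example. Hashimoto and Iwata [2] studied the class of all finite-table codes with a decoding delay of at most $k$ bits. Their Theorem 1 shows that every i.i.d. source has an optimal code in this class with at most one table for each subset of $\{0,1\}^k$, and hence with at most $2^{2^k}$ tables.

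The closest subsequent work is [3]. It identifies subsets that differ by an automorphism of the binary tree, and modifies the coding procedure so that one table per class is enough. The number of classes is still $2^{\Theta(2^k)}$. Sugiura et al. [4, 5] describe codes of this kind by their *modes* and construct them by iterative optimization. Shayevitz et al. [6] bound the redundancy when delay is measured in source symbols, and review earlier exponential upper bounds for delay measured in bits. Reznik [7] relates redundancy to arithmetic precision through Diophantine approximation.

We prove two theorems for *generic* sources. These are defined by Diophantine conditions that hold for almost every distribution. The source is fixed and $k$ tends to infinity.

- Theorem 1 states that the minimum redundancy is $2^{-2k+o(k)}$.
- Theorem 2, the main result, states that some optimal code has at most $2^{2^{k/2+o(k)}}$ tables.

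Thus, for generic sources, the exponent $\Theta(2^k)$ of [2, 3] is replaced by essentially its square root, with no change to the coding procedure. Sources with a rational probability are not generic, and we claim nothing for them.

The argument of [2] merges tables that can begin with the same $k$-bit strings. We instead merge parts of codes that look the same to the decoder after $k/2$ bits. The work lies in showing that, in an optimal code, this view always has a short description.

Section 2 sets up the framework, Section 3 proves the two theorems, and Section 4 concludes. Most lemmas are proved in Appendix A. Appendix B lists the notation.

## 2 Preliminaries

The source alphabet $\mathcal S$ has $\sigma\ge2$ symbols. Their distribution $\mu$ is positive and has entropy $H$. For a word $u\in\mathcal S^*$, let $\mu(u)$ be the product of its symbol probabilities. Fix a least probable symbol $a$ and another symbol $b$, and put $p=\mu(a)\le1/2$.

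The empty word is $\lambda$. The relations $\preceq$ and $\prec$ mean prefix and proper prefix. Logarithms are binary, and $\|\xi\|$ is the sup-norm distance from $\xi$ to the nearest integer vector.

### 2.1 Code-tuples

We recall the definitions of [2]. A *code-tuple* $F$ consists of finitely many tables $f_i:\mathcal S\to\{0,1\}^*$ and transition maps $\tau_i$. In state $i$, the symbol $s$ is encoded as $f_i(s)$ and the state becomes $\tau_i(s)$. Write $f_i^*(x)$ and $\tau_i^*(x)$ for the output and final state on input $x$, and $|F|$ for the number of tables. Let $\mathcal P^k_{F,i}$ be the set of length-$k$ prefixes of the words $f_i^*(x)$.

**Definition 1.** A code-tuple $F$ is *$k$-bit delay decodable* if there are no $i$, $s\ne s'$, $c\in\mathcal P^k_{F,\tau_i(s)}$, and $x\in\mathcal S^*$ such that
$$f_i(s)\preceq f_i(s')\quad\text{and}\quad f_i(s)c\preceq f_i^*(s'x).$$
It is *extendable* if every state can produce arbitrarily long outputs. It is *regular* if the state chain has a unique stationary distribution $\pi$, and *irreducible* if that chain is irreducible.

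The cases $f_i(s)\prec f_i(s')$ and $f_i(s)=f_i(s')$ are the two conditions of [2, Definition 5]. For regular $F$, put
$$L(F)=\sum_i\pi_i\sum_s\mu(s)|f_i(s)|.$$
Let $L_k$ be the minimum of $L(F)$ over regular, extendable, $k$-bit delay decodable code-tuples. It exists by [2]. Let $R_k=L_k-H$, and let $T_k$ be the least number of tables of a minimizer.

### 2.2 Regions and Splits

We describe codes by subsets of $[0,1)$, following the modes of [4] and the generalized interval mappings of [6]. Let $k\ge2$.

The *cylinder* $[w]$ of *depth* $|w|$ is the half-open dyadic interval with binary prefix $w$. A *region* is a nonempty finite union of cylinders. It has *resolution* $r$ if it is a union of cylinders of depth $r$. Write $\nu$ for Lebesgue measure, and $wX$ for the image of $X$ under the increasing affine map from $[0,1)$ onto $[w]$.

**Definition 2.** The *stem* of a region $X$ is the longest $w$ with $X\subseteq[w]$. Define $\bar X$ by $X=w\bar X$, and put
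$$d(X)=|w|,\qquad n(X)=2^{d(X)+k}\nu(X)\le2^k.$$
The region is *admissible* if it has resolution $d(X)+k$. Its $n(X)$ cylinders of that depth are then its *cells*, and $\bar X$ is its *mode*. A *split* of an admissible $X$ is a family $(X_s)_{s\in\mathcal S}$ of disjoint admissible subsets of $X$.

The modes are the admissible regions with $d=0$, and there are finitely many.

**Example 1.** For $k=2$ and $\sigma=4$, the regions $[00]$, $[01]$, $[100]$, and $[5/8,1)$ form a split of $[0,1)$. The last has stem $1$, three cells, and mode $[1/4,1)$. Its symbol is encoded as $1$, and the table of $[1/4,1)$ is used next.

The next lemma is the average-cost optimality equation [8] in this setting. Relative costs of this kind are also used in [2, 5]. See Appendix A.1 for the proof.

**Lemma 1.** There is a real function $h$ on admissible regions such that $h(X)=d(X)+h(\bar X)$ and
$$L_k+h(X)=\min_{(X_s)}\sum_s\mu(s)h(X_s),\tag{1}$$
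where the minimum is over splits of $X$. Call a minimizing split *optimal*. If every member of a nonempty set $\mathcal N$ of modes has an optimal split whose parts have modes in $\mathcal N$, then $T_k\le|\mathcal N|$.

By (1), enlarging a region cannot increase $h$. We extend $h$ to all regions by taking the minimum over admissible subsets. Put
$$\eta(X)=h(X)+\log\nu(X),$$
and add a constant to $h$ so that the minimum of $\eta$ over modes is $0$. Then $\eta\ge0$, $\eta(wX)=\eta(X)$, and
$$\eta(Y)\le\eta(X)+\log\frac{\nu(Y)}{\nu(X)}\qquad(X\subseteq Y).\tag{2}$$

### 2.3 Plans

A *tree* is a finite nonempty prefix-closed subset of $\mathcal S^*$ in which each node has $0$ or $\sigma$ children.

**Definition 3.** A *plan* $\Pi$ assigns a region $X_u$ to each node of a tree. At each internal node $u$, the region $X_u$ is admissible and the $X_{us}$ are disjoint subsets of it. The *loss* at $u$ and the loss of $\Pi$ are
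$$D_u=\sum_s\mu(s)\log\frac{\mu(s)\nu(X_u)}{\nu(X_{us})},$$
$$D(\Pi)=\sum_{u\text{ internal}}\mu(u)D_u=\sum_{y\text{ leaf}}\mu(y)\log\frac{\mu(y)\nu(X_\lambda)}{\nu(X_y)}.$$
An *optimal expansion* of $X$ is a family $(X_u)_{u\in\mathcal S^*}$ with $X_\lambda=X$ and an optimal split at every node.

Summing (1) over internal nodes gives the two equivalent inequalities
$$\begin{aligned}
h(X_\lambda)+L_k\sum_y\mu(y)|y|&\le\sum_y\mu(y)h(X_y),\\
\eta(X_\lambda)+R_k\sum_y\mu(y)|y|&\le D(\Pi)+\sum_y\mu(y)\eta(X_y),
\end{aligned}\tag{3}$$
where $y$ runs over the leaves. When the leaves are admissible, equality holds exactly when all splits are optimal. In particular, every optimal expansion satisfies
$$\sum_{|u|<t}\mu(u)D_u+\sum_{|y|=t}\mu(y)\eta(X_y)=\eta(X_\lambda)+tR_k.\tag{4}$$

Put $q_s=\nu(X_{us})/\nu(X_u)$. The inequality $-\ln x\ge2(1-\sqrt x)$ gives $D_u\ge\sum_s(\sqrt{\mu(s)}-\sqrt{q_s})^2$. Hence $D_u\ge0$ and
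$$|q_s-\mu(s)|\le2\sqrt{D_u}.\tag{5}$$
Taking $\eta(X_\lambda)=0$ in (4) shows that $R_k\ge0$.

Finally, suppose that the leaves partition $X_\lambda$, and that each $\nu(X_y)$ equals $\mu(y)\nu(X_\lambda)$ up to a relative error $e\le1/2$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, we have
$$D(\Pi)\le2e^2.\tag{6}$$

### 2.4 Generic Sources

A vector $\xi\in\mathbb R^r$ is *not very well approximable* if, for every $\delta>0$, there is $c>0$ such that $\|m\xi\|\ge cm^{-1/r-\delta}$ for all integers $m\ge1$.

**Definition 4.** The distribution $\mu$ is *generic* if the following conditions hold.

- (i) Every $\mu(s)$ is transcendental.
- (ii) For every nonempty word $s_1\ldots s_r$, the vector $(\mu(s_1\ldots s_i))_{i=1}^r$ is not very well approximable.
- (iii) For all $s\ne s'$, the vector $(\log\mu(s),\log\mu(s'))$ is not very well approximable.

**Lemma 2.** Lebesgue-almost every distribution on $\mathcal S$ is generic.

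*Proof.* Condition (i) excludes a null set. For the others we use a theorem of Kleinbock and Margulis [9, Theorem A and Proposition 2.3]. It states that if $1,g_1,\ldots,g_r$ are linearly independent real analytic functions on a connected open subset of a Euclidean space, then $(g_1(x),\ldots,g_r(x))$ is not very well approximable for almost every $x$.

On the open simplex, the functions in (ii) are polynomials of degrees $1,\ldots,r$. Either function in (iii) can tend to $-\infty$ while the other stays bounded. So the theorem applies to each of these countably many vectors. ∎

From now on $\mu$ is fixed and generic. We fix $\varepsilon>0$, sufficiently small in terms of $\mu$, take $k$ sufficiently large in terms of $\mu$ and $\varepsilon$, and put
$$G=2^{\varepsilon k}.$$
We write $x\lesssim y$ if $x\le G^Cy$ with $C$ depending only on $\mu$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\mu$ and $\varepsilon$. All estimates are uniform over regions and plans. Let $t_0=O(k)$ be the least integer with $(1-p)^{t_0}\le8^{-k}$.

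**Definition 5.** In an optimal expansion of a mode $Z$, a node $u$ is *balanced* if every $x\prec u$ satisfies $D_x\le k^{-3}$ and $d(X_x)\le k$. It is *lossy* if $D_u\ge1/(G\,n(X_u)^2)$.

**Lemma 3.** Every balanced $u$ satisfies $|u|\le t_0$ and $\frac12\le\nu(X_u)/(\mu(u)\nu(Z))\le2$.

Rounding to whole cells typically costs about $n(X_u)^{-2}$. A single split can be much more accurate, but a long run of splits cannot.

**Lemma 4.** There is $t_1=O(1)$ with the following property. If $u\prec u'$, $|u'|=|u|+t_1$, and $d(X_{u'})-d(X_u)\le2k$, then some $x$ with $u\preceq x\prec u'$ is lossy.

Both lemmas are proved in Appendix A.2.

## 3 Main Results

### 3.1 Theorem 1

The first theorem determines the exponent of the redundancy.

**Theorem 1.** For every generic $\mu$, we have $R_k=2^{-2k+o(k)}$ as $k\to\infty$.

The upper bound comes from a family of regions that can be split accurately forever. It is constructed in Appendix A.3.

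**Lemma 5.** There is a family $\mathcal E$ of admissible regions, closed under $X\mapsto wX$, with the following properties.

- (i) Every $X\in\mathcal E$ has $n(X)\ge2^k/G$ and a partition into regions $X_s\in\mathcal E$ such that $|\nu(X_s)/(\mu(s)\nu(X))-1|\le G2^{-k}$.
- (ii) For integers $0\le r\le k$ and $p^32^r\le m\le2^r$, some union of $m$ cylinders of depth $r$ belongs to $\mathcal E$.

*Proof of Theorem 1.* Choose $X\in\mathcal E$ with the largest $\eta$. Applying (3) and (6) to its partition gives
$$R_k\le2G^24^{-k}.\tag{7}$$

Next take an optimal expansion of a mode with $\eta=0$. By (4), both $D_{a^i}$ and $\eta(X_{a^i})$ are $O(R_k)$ for $i\le t_1$. By (5) and (7),
$$\nu(X_{a^{t_1}})\ge2^{-k}(p/2)^{t_1}\ge4^{-k},$$
so $d(X_{a^{t_1}})\le2k$. Lemma 4 gives a lossy node $a^i$ with $i<t_1$. Its mode $B$ satisfies
$$1/G\le n(B)^2D_{a^i}=O(n(B)^2R_k).$$
Since $n(B)\le2^k$, we obtain $R_k\gtrsim4^{-k}$. As $\varepsilon$ is arbitrarily small, the theorem follows. ∎

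For later use, (7) shows that the mode $B$ in this proof satisfies
$$\nu(B)\gtrsim1,\qquad\eta(B)\lesssim4^{-k}.\tag{8}$$

### 3.2 Theorem 2

**Theorem 2.** For every generic $\mu$ and every $\delta>0$, there is $k_0$ such that, for each $k\ge k_0$, some code-tuple $F^\dagger$ satisfies the following conditions.

- (a) $F^\dagger$ is irreducible, extendable, and $k$-bit delay decodable.
- (b) $L(F^\dagger)=L_k$.
- (c) The sets $\mathcal P^k_{F^\dagger,i}$ are pairwise distinct.
- (d) $|F^\dagger|\le2^{2^{(1/2+\delta)k}}$.

We prepare three lemmas, proved in Appendices A.4–A.6. The first rearranges a plan without changing any measure.

**Definition 6.** Let $Q_1,\ldots,Q_N$ be a list of distinct cylinders of depth $k$. Laying them end to end identifies their union with $[0,N2^{-k})$. A *segment* is a region that corresponds to an interval under such an identification.

**Lemma 6.** Let $\Pi$ be a plan with admissible leaves whose root is a mode $Z$. Let $|v|\le k$. Suppose that $Z\cap[v]$ consists of $N\ge1$ cells and that no internal node has its region inside $[v]$. Take any list of $N$ distinct depth-$k$ cylinders in $[v]$.

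Then the nonempty sets $X_u\cap[v]$ can be replaced by segments of this list, of the same measures, so that the result is a plan. The positions of the segments in $[0,N2^{-k})$ do not depend on the list. Such replacements can be made in several disjoint cylinders at once.

The second lemma says that the shape of a region with many cells has little effect on its cost.

**Lemma 7.** Every admissible region and every segment $Y$ satisfies $\eta(Y)\lesssim1/n(Y)$.

Together with (4) and (7), this shows that every optimal split satisfies
$$D_u\le R_k+\eta(X_u)\lesssim1/n(X_u).\tag{9}$$

The third lemma bounds the number of source words that remain relevant after the decoder reads $v$. It holds for every $v$, however unlikely.

**Lemma 8.** In an optimal expansion of any mode, and for any $v$ with $|v|\le k/2$, the number of balanced nodes whose stem is a prefix of $v$ is $\lesssim2^{k/2}$.

*Proof of Theorem 2.* Put $j=\lfloor k/2\rfloor$. By (9), there is an integer $n_0\lesssim1$ such that optimal splits of regions with more than $n_0$ cells have loss at most $k^{-3}$. Call an admissible region *small* if it has at most $n_0$ cells.

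Fix an optimal expansion of every mode. For a mode $Z$ that is not small, truncate its expansion to a plan $\Pi_Z$ as follows. A node with $d(X_u)\ge j$ becomes a *deep leaf*. Any other node with a small region becomes a *small leaf*. The root is internal and all nodes are balanced. By Lemma 3, $\Pi_Z$ has at most $\sigma^{t_0+1}$ nodes.

(Counting contexts.) Let $|v|=j$ and $Z\cap[v]\ne\emptyset$. Let $\mathcal T_v$ be the set of nodes of $\Pi_Z$ whose regions meet $[v]$. The *context* of $(Z,v)$ consists of:

- the word $v$ and the set $Z\cap[v]$;
- the set $\mathcal T_v$, with each node marked as internal, small, or deep;
- the number $d(X_u)$ for each internal $u\in\mathcal T_v$;
- the set $X_u\cap[v]$ for each small leaf $u\in\mathcal T_v$.

An internal node of $\mathcal T_v$ has a stem that is a prefix of $v$, and every other node of $\mathcal T_v$ is a child of such a node. Lemma 8 therefore gives $|\mathcal T_v|\lesssim2^{k/2}$. The data for one node take $O(kn_0)$ bits, and $Z\cap[v]$ takes $2^{k-j}$ bits. Hence the logarithm of the number of contexts is $\lesssim2^{k/2}$.

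(Replacing parts of plans.) For each context, choose a representative $(Z',v)$ that has this context and minimizes
$$\sum_{y\in\mathcal T_v\text{ deep}}\mu(y)h(X'_y),$$
where $X'_u$ denotes the regions of $\Pi_{Z'}$. In each $\Pi_Z$, and for every $v$, replace $X_u\cap[v]$ by the set $X'_u\cap[v]$ of the representative of the context of $(Z,v)$. Denote the resulting regions by $X''_u$.

These regions form a plan $\Pi''_Z$ on the same tree. Nesting and disjointness hold separately in each $[v]$. An internal region meets the same depth-$j$ cylinders as before, so its stem, which is shorter than $j$, is unchanged. It keeps resolution $d(X_u)+k$, because $d(X_u)$ is part of the context. The root and the small leaves are unchanged. Each deep leaf is a deep leaf of a representative, and so is admissible. Now
$$h(Z)+L_k\sum_y\mu(y)|y|
\overset{(\mathrm A)}{\le}\sum_y\mu(y)h(X''_y)
\overset{(\mathrm B)}{\le}\sum_y\mu(y)h(X_y)
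\overset{(\mathrm C)}{=}h(Z)+L_k\sum_y\mu(y)|y|,$$
where (A) is (3), (B) is the choice of representatives, and (C) is the equality case of (3). Thus every split of $\Pi''_Z$ is optimal.

(Constructing the code.) Let $\mathcal Z$ consist of the small modes, the modes of the parts of their first splits, and the modes of the deep leaves in $\mathcal T_v$ for all representatives. There are at most $(2^k+1)^{n_0}$ small modes, so $\log|\mathcal Z|\lesssim2^{k/2}$.

All leaves of all plans $\Pi''_Z$ have modes in $\mathcal Z$. Form $\mathcal N$ by adding to $\mathcal Z$ the modes of the internal nodes of $\Pi''_Z$, for each $Z\in\mathcal Z$ that is not small. Lemma 1 applies to $\mathcal N$ and gives
$$\log T_k\le\log\bigl(\sigma^{t_0+1}|\mathcal Z|\bigr)\lesssim2^{k/2}.$$
For sufficiently small $\varepsilon$, this is at most $2^{(1/2+\delta)k}$.

Finally, [2, Theorem 1] turns any regular, extendable, $k$-bit delay decodable code-tuple into one satisfying (a) and (c), without increasing $L$ or the number of tables. Apply it to a minimizer with $T_k$ tables. ∎

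**Remark 1.** The theorem of [2] also keeps the sets $\mathcal P^k_{F^\dagger,i}$ among those of a prescribed code-tuple. Theorem 2 concerns the global optimum and makes no such assertion.

## 4 Conclusion

For almost every fixed i.i.d. source, the optimal $k$-bit delay redundancy is $2^{-2k+o(k)}$, and it is attained with at most $2^{2^{k/2+o(k)}}$ code tables. The proof gives neither an explicit threshold $k_0$ nor an efficient construction. We have not shown that the constant $1/2$ is best possible, and the argument does not cover non-generic sources.

## Appendix A Proofs of Lemmas

We use the following observation several times. Consider disjoint regions, each of which is the intersection of one fixed region with an interval. No two of them can both have points on each side of a given midpoint, so their stems are distinct. If they lie in $[v]$ and have measures at least $2^{-O(k)}$, summing over the possible stem lengths gives
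$$\sum_X2^{-d(X)}=O(k2^{-|v|}).\tag{10}$$

### A.1 Proof of Lemma 1

For $0<\beta<1$, the contraction principle gives a nonnegative function $V_\beta$ on modes with
$$V_\beta(A)=\min_{(A_s)}\sum_s\mu(s)\bigl(d(A_s)+\beta V_\beta(\bar A_s)\bigr).$$
Minima are attained, since only finitely many splits have stems of bounded length.

Put $U=[0,1)$. Every split of $A$ is a split of $U$, and $A$ has a split into cylinders of depth $k+\sigma$. Hence
$$V_\beta(U)\le V_\beta(A)\le k+\sigma+\beta V_\beta(U).$$
So $(1-\beta)V_\beta(U)$ and $V_\beta-V_\beta(U)$ are bounded. Along a subsequence $\beta\to1$ they converge to a number $g$ and a function $h$. Extending $h$ by $h(X)=d(X)+h(\bar X)$ gives (1) with $g$ in place of $L_k$.

Let $F$ be regular, extendable, and $k$-bit delay decodable. Put $P_i=\bigcup_{c\in\mathcal P^k_{F,i}}[c]$. The regions $f_i(s)P_{\tau_i(s)}$ are admissible subsets of $P_i$, and they are disjoint by Definition 1. Thus
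$$g+h(P_i)\le\sum_s\mu(s)\bigl(|f_i(s)|+h(P_{\tau_i(s)})\bigr).$$
Averaging with $\pi$ gives $g\le L(F)$.

Conversely, let $\mathcal N$ be as in the lemma, with chosen optimal splits $(A_s)$. The set of all modes is one such set. Let $f_A(s)$ be the stem of $A_s$, and let $\tau_A(s)=\bar A_s$. Restricting to a minimal nonempty closed set of states gives an irreducible $F$. Averaging the optimality equation gives $L(F)=g$.

The regions $A_x=f_A^*(x)\tau_A^*(x)$ are nested, and are disjoint for distinct $x$ of equal length. Since $\nu(A_x)\ge2^{-|f_A^*(x)|-k}$, the output lengths are unbounded, and $F$ is extendable.

If $c\in\mathcal P^k_{F,A}$, then $[c]$ contains some $A_x$ and is therefore a cell of $A$. Consequently, $c\in\mathcal P^k_{F,\tau_A(s)}$ implies $[f_A(s)c]\subseteq A_s$. A violation of Definition 1 would give $A_{s'x}\subseteq A_s\cap A_{s'}$, which is impossible. Hence $g=L_k$ and $T_k\le|\mathcal N|$. ∎

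### A.2 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* By (5), each step along $u$ multiplies the stated ratio by $1+O(k^{-3/2})$. The ratio therefore stays in $[1/2,2]$ for the first $t_0$ steps. If $|u|>t_0$, its prefix of length $t_0$ has a region of measure at most $2\cdot8^{-k}$. But an admissible region with $d\le k$ has measure at least $4^{-k}$. ∎

*Proof of Lemma 4.* Fix an integer $r>16/\varepsilon$ and put $t_1=r\lceil8/\varepsilon\rceil$. The path from $u$ to $u'$ contains $r$ consecutive steps over which $d$ increases by at most $\varepsilon k/4$. Denote their regions by $X_0,\ldots,X_r$ and their symbols by $s_1,\ldots,s_r$.

The numbers $m_i=2^{d(X_r)+k}\nu(X_i)$ are positive integers, and $m_i\le G^{1/4}n(X_i)\le4^k$. If none of the first $r$ nodes is lossy, (5) gives
$$|m_{i+1}-\mu(s_{i+1})m_i|\le2G^{-1/4}.$$
Hence $\|m_0\mu(s_1\ldots s_i)\|\le2rG^{-1/4}$ for every $i\le r$.

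There are finitely many words of length $r$. By Definition 4 (ii), the largest of these distances is $\Omega(m_0^{-2/r})=\Omega(2^{-4k/r})$. This is a contradiction, because $4/r<\varepsilon/4$. ∎

### A.3 Proof of Lemma 5

**Step 1: approximating one probability.** Fix $\delta>0$ and put $t=\lfloor\delta k\rfloor$. We show that, for large $k$, every $\theta\in[1/4,3/4]$ admits a set $W\subseteq\mathcal S^t$ with $0\le\theta-\mu(W)\le4^{-k}$. Shorter words will stand for all their extensions to length $t$.

Consider the numbers $\sum_ic_ip^i(1-p)^{q-i}$ with integers $0\le c_i\le\binom qi$. Each is the probability of a subset of $\mathcal S^q$, defined by the positions of $a$. They are distinct because $p$ is transcendental, and there are more than $q^{q-1}$ of them. For a large fixed $q$, the pigeonhole principle gives disjoint $U_1,V_1\subseteq\mathcal S^q$ with
$$0<\gamma:=\mu(U_1)-\mu(V_1)\le2^{-4q/\delta}.$$
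Among the concatenations of $i$ words of $U_1\cup V_1$, let $U_i$ contain those with an even number of factors from $V_1$, and $V_i$ the rest. Then $\mu(U_i)-\mu(V_i)=\gamma^i$. Put $M=\lceil\delta k/(2q)\rceil$, so that $\gamma^M\le4^{-k}$.

Choose $M\lceil1/\gamma\rceil$ distinct words $z$ from $aa\{ab,ba\}^r$, with $r=O(\log k)$. They have a common probability $\omega$. Assign $\lceil1/\gamma\rceil$ of them to each index $i\in\{1,\ldots,M\}$, and start with the union of the corresponding sets $zV_i$. Its probability is at most $p^2\le\theta$.

Add words of a common length $O(\log k)$ that have probability at most $\omega$ and do not begin with $aa$, until the deficit from $\theta$ lies in $[0,\omega)$. These words have total probability at least $3/4$, so this is possible.

Now, for $i=1,\ldots,M$, replace $zV_i$ by $zU_i$ for at most $1/\gamma$ words $z$ of index $i$. This brings the deficit into $[0,\omega\gamma^i)$. All words used have length at most $qM+O(\log k)\le t$.

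**Step 2: approximating a distribution.** Fix $\delta>0$, and let $(\theta_1,\ldots,\theta_N)$ be any probability vector with least entry $\theta_*>0$. For large $k$, we construct a tree with internal root whose leaves have probability at least $2^{-\delta k}\theta_*$. We also divide its leaves into classes of probabilities $\theta'_i$ with $|\theta'_i-\theta_i|\le4^{-k}\theta_*$.

Put $\beta=\theta_*/4$. Expand nodes until their probabilities are at most $\beta$. This gives at least $N$ leaves, each of probability greater than $p\beta$. Reserve $N-1$ of them, $x_1,\ldots,x_{N-1}$. Expand the others until their probabilities are at most $p\beta/2$.

For $i=1,\ldots,N-1$, give class $i$ whatever remains of $x_{i-1}$, or nothing if $i=1$. Then add unreserved leaves until the deficit $\sum_{l\le i}(\theta_l-\theta'_l)$ lies in $[\mu(x_i)/4,3\mu(x_i)/4]$. This must happen: the deficit starts at $3\beta$ or more, each leaf lowers it by less than $\mu(x_i)/2$, and using all unreserved leaves would make it negative.

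Apply Step 1 below $x_i$, with parameter $\delta/(2\log(1/p))$, to bring the deficit into $[0,4^{-k}\beta]$. Class $N$ takes all that is left at the end. Every leaf has probability at least $2^{-\delta k/2}p^2\beta/2$, which is enough.

**Step 3: distributing cells.** We use Tijdeman's theorem [10]. Given nonnegative weights $\alpha_y$ with sum $1$, the items of a list can be distributed so that, for every $m$, each $y$ receives from the first $m$ items a number differing from $\alpha_ym$ by less than $1$. It follows that from any $m$ consecutive items, $y$ receives either none or a number in
$$\bigl[\tfrac13\max(1,\alpha_ym),\ 3\max(1,\alpha_ym)\bigr].\tag{11}$$
Spreading symbols evenly in this way is familiar from asymmetric numeral systems [11].

Put $\kappa=\lceil3/\varepsilon\rceil$, $\ell=\lceil k/\kappa\rceil$, and $K=2^{k/\kappa^2}$. Call a region $A$ of resolution $k$ *even* if the following holds for each $0\le i\le\kappa$. Its nonzero densities in the cylinders of depth $i\ell$ are at least $K^{i-\kappa}$ and are within a factor $9^{\kappa-i}$ of each other.

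Let $A$ be even. For each $v$ of length $\ell$ with $A\cap[v]\ne\emptyset$, put $\theta_v=\nu(A\cap[v])/\nu(A)$. Apply Step 2 with $\delta=1/(2\kappa^2)$. A leaf $y$ of class $v$ has weight
$$\alpha_y:=\mu(y)/\theta'_v\ge K^{-1/2}9^{-\kappa}/2\ge3/K.$$
List the depth-$k$ cylinders of $A\cap[v]$ from left to right, and distribute them with these weights. This defines regions $X_y=vA_y$.

At each depth from $\ell$ to $k$, (11) shows that nonzero densities fall by a factor at most $K$, and that their largest ratio grows by a factor at most $9$. At greater depths they equal $1$. Depth $(i+1)\ell$ in $X_y$ is depth $i\ell$ in $A_y$, so $A_y$ is even. Moreover,
$$|\nu(X_y)-\mu(y)\nu(A)|\le2\cdot2^{-k},\qquad\mu(y)\nu(A)\ge2^{-\ell}K^{-\kappa}\ge\tfrac12G^{-2/3}.$$

Give each internal node the union of the regions of its leaves. All regions of this plan have resolution $k$, and each $\nu(X_u)$ equals $\mu(u)\nu(A)$ up to a relative error $4G^{2/3}2^{-k}$. Let $\mathcal E$ consist of all $wX_u$, where $A$ is even, $u$ is internal, and $w$ is arbitrary. The leaves $vA_y$ belong to $\mathcal E$ because $A_y$ is even. This proves (i).

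For (ii), distribute all cylinders of depth $r$ with weights $m2^{-r}$ and $1-m2^{-r}$. The first part has exactly $m$ cylinders, and it is even by (11). ∎

### A.4 Proof of Lemma 6

Assign $[0,N2^{-k})$ to the root and proceed down the tree. Within the interval of $u$, place the children that meet $[v]$ consecutively from the left end, in nondecreasing order of $d(X_{us})$. The child $us$ receives length $\nu(X_{us}\cap[v])$.

This length is a multiple of $2^{-d(X_{us})-k}$. So are the lengths of the earlier children and, by induction, the left endpoint for $u$. Hence the segment of every node $u$ has resolution $d(X_u)+k$.

An internal region that meets $[v]$ also meets its complement. The replacement therefore preserves its stem, and it remains admissible. Nesting and disjointness hold by construction. The same reasoning applies to simultaneous replacements in disjoint cylinders. ∎

### A.5 Proof of Lemma 7

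The idea is to reach a region of nearly least $\eta$ from an arbitrary region, with small loss and with probability $\gtrsim1$. We first show that arithmetic coding turns regions into intervals.

**Lemma 9.** Every mode $A$ with $n(A)\ge G$ has a plan with admissible leaves such that
$$D(\Pi)\le G/n(A),\qquad\sum_y\mu(y)/n(X_y)\le G2^{-k}.$$
Outside a set of leaves of probability $O(k^5/G)$, the leaf $y$ has length $t_0$, its region is an interval with $n(X_y)\ge2^k/G$, and
$$\Bigl|\log\frac{\mu(y)\nu(A)}{\nu(X_y)}\Bigr|\le\frac G{n(A)}.$$

*Proof.* Stop at length $t_0$. Before that, if $n(X_u)\ge k^2$, give each symbol $s$ a run of $\lfloor\mu(s)n(X_u)\rfloor$ consecutive cells of $X_u$. Otherwise, give each symbol a cylinder occupying a fraction in $(p/2,p]$ of one cell, and stop. Call the leaves of this last kind *exceptional*. In both cases,
$$\nu(X_{us})\le\mu(s)\nu(X_u),\qquad D_u=O(k^3/n(X_u)).$$

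At a non-exceptional node, $X_u$ is the intersection of $A$ with an interval. Also $\nu(X_u)\ge\mu(u)\nu(A)/2$, since each step loses a fraction $O(k^{-2})$. Therefore
$$\frac{\mu(u)}{n(X_u)}\le\frac{2\cdot2^{-d(X_u)}}{n(A)}.\tag{12}$$
Applying (10) at each length gives $\sum_{u\text{ internal}}\mu(u)/n(X_u)=O(k^2/n(A))$. Hence $D(\Pi)=O(k^5/n(A))$, and the exceptional leaves have probability $O(k^4/n(A))$.

Exceptional leaves have $n=2^k$. The other leaves with $d<k$ have distinct stems, so their total probability is at most $2^k8^{-k}$. The remaining leaves are intervals inside cells of $A$. Applying (12), and (10) in each cell, we find that the sum of $\mu(y)/n(X_y)$ over all leaves is $O(k2^{-k})$.

The logarithm in the statement is nonnegative and has mean $D(\Pi)$. Markov's inequality, applied to it and to $1/n(X_y)$, finishes the proof. ∎

We also need to wait until the log-probability of the input is close to a prescribed value modulo $1$. This idea comes from Khodak's variable-to-variable codes [12].

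**Lemma 10.** Let $t_2=\lceil2^{k/2}\rceil$ and $\theta\in\mathbb R$. With probability at least $1/3$, the source sequence has a prefix $x$ with $|x|<t_2$ and $\|\log\mu(x)-\theta\|\le G2^{-k/2}$.

*Proof.* Let $P$ be the law of $\log\mu(x)$ modulo $1$, where $x$ is a random prefix with length uniform on $\{0,\ldots,t_2-1\}$. Put $\xi=(\log\mu(a),\log\mu(b))$ and $\varphi(m)=\sum_s\mu(s)\exp(2\pi\mathrm im\log\mu(s))$. Since $\operatorname{Re}(1-\varphi(m))\ge8p\|m\xi\|^2$, summing a geometric series gives
$$|\hat P(m)|=O\bigl(t_2^{-1}\|m\xi\|^{-2}\bigr).$$

By Definition 4 (iii), the points $0,\xi,\ldots,M\xi$ of the two-dimensional torus are $\Omega(M^{-(1+\varepsilon)/2})$-separated. So the $i$-th nearest nonzero point has distance $\Omega(\sqrt i\,M^{-(1+\varepsilon)/2})$ from $0$, and
$$\sum_{m=1}^M\|m\xi\|^{-2}=O(M^{1+\varepsilon}\log2M).$$

The Erdős–Turán inequality [13] bounds the difference between the $P$-measure and the length of any arc by $O(1/t_2+\sum_{m=1}^{t_2}|\hat P(m)|/m)$. Summing over dyadic ranges of $m$ shows that this is $O(k^2t_2^{\varepsilon-1})$, which is at most $\delta:=G2^{-k/2}$.

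Thus, from any starting point, the expected number of visits to an arc of length $2\delta$ at times $0,\ldots,t_2-1$ lies in $[\delta t_2,3\delta t_2]$. Conditioning on the first visit gives $\delta t_2\le3\delta t_2\Pr(\text{some visit})$. ∎

*Proof of Lemma 7.* Let $\Lambda\ge0$ be least such that $\eta(X)\le\Lambda+G^2/n(X)$ for all admissible $X$. We first show that every segment $Y$ satisfies
$$\eta(Y)\le\Lambda+3G^2/n(Y).\tag{13}$$
At most two cylinders of depth $d(Y)+k$ are partly covered by $Y$, each in an interval. If $n(Y)\ge4$, delete these parts and apply (2). If $n(Y)<4$, then $Y$ meets at most five cylinders of that depth. It then contains a cylinder of measure at least $\nu(Y)/20$, and (2) again gives (13).

It remains to prove $\Lambda\lesssim2^{-k}$. Call $X$ *good* if
$$\eta(X)\le(1-G^{-C})\Lambda+G^C2^{-k}.$$
Here $C$ depends only on $\mu$, and we increase it a bounded number of times. By (3), the root of a plan is good if the following three conditions hold:

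- the loss is $\lesssim2^{-k}$;
- some set of good leaves has probability $\gtrsim1$;
- the other leaves are admissible and satisfy $\sum\mu(y)/n(X_y)\lesssim2^{-k}$.

**Step 1: there is a good region $J$ that is a union of $O(k)$ intervals and has $\nu(J)\gtrsim1$.**

Take an optimal expansion of the mode $B$ in (8). Let $\ell$ be least with $2^{-\ell}\le p\nu(B)/8$, so that $2^\ell\lesssim1$. A balanced node with $d(X_u)<\ell$ has $\mu(u)\gtrsim2^{-k}$, so (4), (7), and (8) give $D_u\lesssim2^{-k}$. By induction, every node whose proper prefixes have $d<\ell$ is balanced.

If the first split missed a cell of $B$, its loss would be at least $2^{-k}$, whereas $D_\lambda\lesssim4^{-k}$. So the union of its parts meets both halves of $[0,1)$. We can therefore choose $s_0\ne s_1$ such that either $d(X_{s_0})=0$, or $X_{s_0}$ and $X_{s_1}$ lie in different halves.

Choose $w$ of length $\ell$ such that, with probability at least $p2^{-\ell}$, the input starts with $s_1$ and its regions eventually lie in $[w]$. In either case above, $X_{s_0}\cap[w]$ is a possibly empty union of depth-$k$ cylinders.

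Let $\Pi$ be the plan whose internal nodes are the $u$ that do not begin with $s_0$ and whose stem is a proper prefix of $w$. All its nodes are balanced. Each leaf other than $s_0$ lies in $[w]$ or in one of the $\ell$ maximal cylinders disjoint from $[w]$.

Apply Lemma 6 in each of those $\ell$ cylinders that meets $B$, listing its leftmost depth-$k$ cylinders in their natural order. Outside $[w]$, the root and the leaf $s_0$ now each consist of at most $\ell$ intervals.

Delete from the leaf $s_0$ its at most $2\ell$ incomplete depth-$k$ cylinders. Its measure was at least $p\nu(B)/2\ge4\cdot2^{-\ell}$, so it retains at least $2^{k-\ell}$ complete ones outside $[w]$. Remove the leftmost $2^k\nu([w]\setminus B)$ of these from this leaf and from the root, and add $[w]\setminus B$ to both.

The result is a plan whose root $J$ has resolution $k$, has measure $\nu(B)$, and consists of $O(\ell)$ intervals. We bound the terms of (3) for it.

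Only the leaf $s_0$ has changed measure, so the loss exceeds $D(\Pi)$ by $\lesssim2^{-k}$. That leaf is admissible and has $n\gtrsim2^k$. The leaves in $[w]$ are unchanged, and equality in (3) for $\Pi$ gives
$$D(\Pi)+\sum_{X_y\subseteq[w]}\mu(y)\eta(X_y)\le\eta(B)+t_0R_k\lesssim4^{-k}.$$
The remaining leaves are disjoint intervals $Y_y$. Lemma 3 and (10) give $\sum\mu(y)/n(Y_y)\lesssim2^{-k}$. Using (13), we conclude that
$$\eta(J)\le(1-p2^{-\ell})\Lambda+G^C2^{-k}.$$

**Step 2: passing from a good subset to an interval.**

Call an admissible interval $I$ *wide* if $n(I)\ge2^k/G$. Suppose that a wide $I$ contains a good region $Y$ that partly covers only $O(k)$ cells of $I$. Suppose also that
$$\nu(Y)=p^m\nu(I)(1+e),\qquad m\ge1,\quad p^m\gtrsim1,\quad|e|\lesssim2^{-k/2}.$$
We claim that $I$ is good.

Use the tree with internal nodes $\lambda,a,\ldots,a^{m-1}$. Give the leaf $a^m$ all cells of $I$ that meet $Y$. Divide the other cells among the other leaves in proportion to their probabilities, up to rounding. Internal nodes receive unions, which are admissible.

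Each leaf has $\gtrsim2^k$ cells and relative error $\lesssim2^{-k/2}$. The loss is $\lesssim2^{-k}$ by (6). Shrinking the leaf $a^m$ to $Y$ adds $\lesssim2^{-k}$, and the claim follows.

**Step 3: for some $\theta$, every admissible $X$ with $n(X)\ge2^k/G$ and $\|\log\nu(X)-\theta\|\le G^22^{-k/2}$ is good.**

Let $m$ be least with $p^m\le\nu(J)/4$. Let $\omega$ be the most likely value of $\mu(y)$ for a random source word $y$ of length $t_0$. This value has probability at least $(t_0+1)^{-\sigma}$. Put $\theta=\log(\nu(J)/(p^m\omega))$.

Apply Lemma 9 to $\bar X$. With probability at least $(t_0+1)^{-\sigma}-O(k^5/G)\gtrsim1$, the leaf is a wide interval $I$ for which some integer $i$ satisfies
$$2^{-i}\nu(J)=p^m\nu(I)(1+e),\qquad|e|\lesssim2^{-k/2}.$$
Then $2^{-i}\le\nu(I)/2$, so $I$ contains a cylinder $[z]$ of depth $i$. Step 2 with $Y=zJ$ shows that $I$ is good. Hence $X$ is good.

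**Step 4: every $X\in\mathcal E$ is good.**

Iterate the partitions of Lemma 5 (i). Stop at the first $x$ with $\|\log(\mu(x)\nu(X))-\theta\|\le G2^{-k/2}$, or at length $t_2$. By (6), the loss is at most $2t_2G^24^{-k}$. Every leaf has $n\ge2^k/G$ and
$$\bigl|\log\nu(X_x)-\log(\mu(x)\nu(X))\bigr|\le2t_2G2^{-k}.$$
By Lemma 10 and Step 3, the good leaves have probability at least $1/3$.

**Step 5: every wide interval $I$ is good.**

The interval contains a cylinder $[z]$ made of $2^r\ge n(I)/4$ cells. By Lemma 5 (ii), some $E\in\mathcal E$ is a union of $\lfloor p^2n(I)\rfloor$ cylinders of depth $r$. It is good by Step 4. Apply Step 2 with $Y=zE$ and $m=2$.

**Step 6: bounding $\Lambda$.**

Lemma 9, Step 5, and (3) show that every mode $A$ with $n(A)\ge G$ satisfies
$$\eta(A)\le G/n(A)+(1-G^{-C})\Lambda+G^C2^{-k}.$$
In particular, $[0,1)$ is good. If $n(A)<G$, applying (2) to one cell gives
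$$\eta(A)\le\eta([0,1))+\log n(A)\le\eta([0,1))+G^2/n(A).$$
The minimality of $\Lambda$ now yields $\Lambda\le(1-G^{-C})\Lambda+G^C2^{-k}$. Thus $\Lambda\le G^{2C}2^{-k}$. ∎

### A.6 Proof of Lemma 8

Let $Z$ be the mode, and write $\tilde\mu(u)=\mu(u)\nu(Z)$.

We first note that no part of an optimal split is very small. Applying (2) to one cell, and Lemma 7 to $[0,1)$, gives $D_u\le1+\log n(X_u)$. Together with (9), this gives $2^{D_u}\lesssim1$. Since $D_u\ge p\log(\nu(X_u)/\nu(X_{us}))-H$, we obtain
$$\nu(X_{us})\gtrsim\nu(X_u).\tag{14}$$

Put $j=|v|$. Let $\mathcal W$ be the set of balanced lossy nodes with stem exactly $v$. We first bound $|\mathcal W|$, and may assume that $Z\cap[v]$ consists of $N\ge1$ cells.

**Step 1: comparison with a rearranged plan.** Consider the plan whose internal nodes are those with $d(X_u)<j$. It is finite, because their measures are multiples of $2^{-j-k}$ and decrease strictly along paths. Let $\mathcal Y$ be its set of leaves inside $[v]$. By (14), each has $\nu(X_y)\gtrsim2^{-j-k}$.

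List the cells of $Z\cap[v]$ from left to right, and shift the list cyclically by a uniformly random amount. Lemma 6 replaces the regions of $\mathcal Y$ by segments $Y_y$. It changes neither the root, the other leaves, nor the loss. For every shift,
$$\sum_{y\in\mathcal Y}\tilde\mu(y)\eta(X_y)
\overset{(\mathrm A)}{\le}\sum_{y\in\mathcal Y}\tilde\mu(y)\eta(Y_y)
\overset{(\mathrm B)}{\lesssim}2^{-k}\sum_{y\in\mathcal Y}\frac{\tilde\mu(y)}{\nu(X_y)}2^{-d(Y_y)},\tag{15}$$
where (A) holds because the original plan attains equality in (3), and (B) is Lemma 7.

All but at most one of the $Y_y$ are intersections of $Z$ with intervals. By Lemma 3 and (10), the balanced leaves contribute $\lesssim2^{-k-j}$ to the right side of (15).

An unbalanced leaf extends a balanced node $u$ with $D_u>k^{-3}$. By (4), the unbalanced leaves have total $\tilde\mu$-mass at most
$$k^3\nu(Z)\bigl(\eta(Z)+(t_0+1)R_k\bigr)\lesssim2^{-k}.$$
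By (9), such a node $u$ has $n(X_u)\lesssim1$. So each unbalanced leaf has measure $\lesssim2^{-k}$. Its segment meets $\lesssim1$ consecutive cells of the list, at positions independent of the shift.

Give a cyclically adjacent pair of cells $Q,Q'$ the weight $2^{-d(Q\cup Q')}$. Apart from the pair that wraps around, these pairs have distinct stems. Their total weight is therefore $O(k2^{-j})$.

The number $2^{-d(Y_y)}$ is at most $2^{-k}$ plus the weights of the consecutive pairs that $Y_y$ meets. The pair at any fixed position is uniformly distributed. Since $N\le2^{k-j}$, each unbalanced leaf satisfies
$$\mathbb E\,2^{-d(Y_y)}\lesssim2^{-j}/N.$$
Using $\nu(X_y)\gtrsim2^{-j-k}$, we see that the expected contribution of these leaves to (15) is $\lesssim2^{-k}/N$. Hence
$$\sum_{y\in\mathcal Y}\tilde\mu(y)\eta(X_y)\lesssim2^{-k}\bigl(2^{-j}+1/N\bigr).\tag{16}$$

**Step 2: counting lossy nodes.** Each $u\in\mathcal W$ has length at most $t_0$ and has a balanced prefix in $\mathcal Y$. These prefixes have total $\tilde\mu$-mass at most $2^{1-j}$. Apply (4) below each of them. With (7) and (16), this gives
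$$\sum_{u\in\mathcal W}\tilde\mu(u)D_u\lesssim2^{-k}\bigl(2^{-j}+1/N\bigr).$$
Since $u$ is balanced and lossy, $\tilde\mu(u)D_u\ge2^{-j-k}/(2G\,n(X_u))$. Therefore
$$\sum_{u\in\mathcal W}\frac1{n(X_u)}\lesssim1+\frac{2^j}N.$$

Nodes of equal length have disjoint regions, so $\sum_{u\in\mathcal W}n(X_u)\le(t_0+1)N2^j$. The Cauchy–Schwarz inequality now gives
$$|\mathcal W|^2\lesssim N2^j+4^j\le2^{k+1}.$$

**Step 3: counting all balanced nodes.** The same bound holds with any prefix of $v$ in place of $v$. Let $u$ be a balanced node whose stem is a prefix of $v$. By Lemma 4, either $|u|<t_1$, or $u$ has a lossy prefix at most $t_1$ steps above it. That prefix is balanced, and its stem is also a prefix of $v$. Since $t_1=O(1)$, the number of such $u$ is $\lesssim2^{k/2}$. ∎

## Appendix B List of Notations

| Notation | Meaning |
|---|---|
| $L_k,\ R_k,\ T_k$ | optimal length, its redundancy, and the least number of tables attaining it |
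| $[w],\ \nu$ | cylinder and Lebesgue measure |
| $d(X),\ n(X),\ \bar X$ | stem length, size in cells, and mode (Definition 2) |
| $h,\ \eta$ | relative cost, and $h+\log\nu$ |
| $D_u,\ D(\Pi)$ | loss at a node and loss of a plan (Definition 3) |
| $G,\ \lesssim$ | $2^{\varepsilon k}$, and inequality up to a fixed power of $G$ |
| $t_0,\ t_1,\ t_2$ | lengths from Section 2.4, Lemma 4, and Lemma 10 |
| $\mathcal E$ | the family of Lemma 5 |
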